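\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\fcfs}{\mathrm{FCFS}}
\newcommand{\tdma}{\mathrm{TDMA}}
\newcommand{\twin}{\mathrm{twin}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{The Delay Cost of Full Timing Privacy\\ in Two-user Schedulers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least mean delay at which a shared scheduler can give both of its users full privacy, meaning maximal equivocation of their job counts in clock periods of $T$ slots. The scheduler knows the clock and the arrival rates. Delay is measured when the users send independent Bernoulli streams of unit jobs. For $T=1$ we prove that time division (TDMA) with a suitable share is exactly optimal among all policies, at every stable pair of rates. For equal rates with total load $1-\eps\ge 1/2$, and for $T$ above an absolute constant, the largest possible saving over TDMA is $\Theta(\min\{\sqrt T,1/\eps\})$ slots per job. With equal rates and $\eps\to0$, full privacy asymptotically doubles the mean wait of first-come-first-serve (FCFS) if and only if $T\eps^2\to0$. It is asymptotically free if and only if $T\eps^2\to\infty$. The lower bounds need only a passive attacker. The schedulers we construct are causal, and they reveal nothing about the counts even to an adaptive attacker.
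\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{user} of a shared server can time his own jobs, and these timings reflect what the other users have submitted. Gong, Kiyavash and Venkitasubramaniam~\cite{GKV} measured this side channel by the equivocation of the victim's \emph{job pattern}, the sequence of his job counts in clock periods of $T$ slots. They showed that FCFS leaves no privacy against an attacker who can probe every period. They also showed that an accumulate-and-serve policy approaches the largest possible equivocation, called \emph{full privacy}, as its batching interval tends to infinity. Its delay then tends to infinity too.

TDMA gives full privacy with finite delay, but it leaves slots unused while jobs wait. From this it is argued in~\cite{GKV} that a requirement on mean delay makes a side channel unavoidable. To decide whether that is so, one has to consider every private policy. A scheduler may inspect both queues and randomize so that neither user notices. It may also disclose where jobs fall within a period, as long as it hides how many there are. This paper determines how much delay these freedoms can save.

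\subsection{Related Work}

Kadloor, Kiyavash and Venkitasubramaniam~\cite{KKV} compared FCFS, TDMA, accumulate-and-serve and proportional TDMA under a mean-square-error metric. The converse results of Kadloor and Kiyavash~\cite{KK} and of Gong and Kiyavash~\cite{GK} concern classes of work-conserving policies, and show that these must leak. Beams, Kannan and Angel~\cite{BKA} designed a scheduler that isolates the clients who ask for privacy and preserves performance for the rest. We know of no earlier determination of the least delay of full privacy in the model of~\cite{GKV} when both users are protected. Nor do we know of an earlier policy that gives both users full privacy with less delay than TDMA.

Several of our tools are borrowed. For $T=1$, exact privacy of both users is the no-signalling condition of Popescu and Rohrlich~\cite{PR}. Lemma~\ref{lem:rank} is the binary case of the independence of online conformal $p$-values~\cite{VGS}. Rounding a fluid allocation with a random offset is a standard device (compare~\cite{Hajek}), and so is squaring a queue recursion~\cite{Kingman,Marshall}.

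Let both users have rate $\lambda<1/2$, and put $\eps=1-2\lambda$ and $\tau=T\eps^2$. The mean wait is $\lambda/(2\eps)$ under FCFS and $1/(2\eps)$ under TDMA. We prove the following.
\begin{itemize}
\item For $T=1$, no fully private scheduler has a smaller mean wait than TDMA. This also holds for unequal rates, with a suitable TDMA share.
\item For $\lambda\ge1/4$ and $T$ above an absolute constant, the best fully private scheduler improves on TDMA by $\Theta(\min\{\sqrt T,1/\eps\})$ slots. The implied constants are absolute.
\item For $\lambda\ge1/4$ and $\tau\ge3$, its relative excess over FCFS is $\Omega(1/\tau)$ and $O(\sqrt{\log\tau/\tau})$. Hence, in heavy traffic, the cost of full privacy falls from a factor of two to a factor of one at the scale $T=1/\eps^2$.
\end{itemize}
The lower bounds for equal rates come from one observation. The mean backlog of a fully private scheduler does not change if the two job patterns are forced to be identical, and identical patterns are expensive even for FCFS.

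Section~\ref{sec:problem} gives the model. Section~\ref{sec:converse} proves the lower bounds, and Section~\ref{sec:sched} constructs two schedulers. Section~\ref{sec:main} combines these results, and Section~\ref{sec:con} concludes. Three technical proofs are in the appendix.

\section{Problem Formulation}\label{sec:problem}

Bold letters denote sequences, and $\mathbf X^n=(X_1,\dots,X_n)$. Logarithms are natural, $z_+=\max\{z,0\}$, and $\sigma^2=\lambda(1-\lambda)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\subsection{System Model}

In slot $t=1,2,\dots$, users 1 and 2 issue $a_t,b_t\in\{0,1\}$ unit jobs. The scheduler serves $x_t,y_t\in\{0,1\}$ of their jobs. The backlogs start at zero and satisfy
\begin{equation}\label{eq:dyn}
Q_t=Q_{t-1}+a_t-x_t\ge0,\qquad R_t=R_{t-1}+b_t-y_t\ge0,\qquad x_t+y_t\le1 .
\end{equation}
A \emph{scheduler} is any causal, possibly randomized, rule obeying~\eqref{eq:dyn}. It may depend on $\lambda$ and $T$.

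An \emph{honest} user sends i.i.d.\ Bernoulli$(\lambda)$ arrivals, where $0<\lambda<1/2$. Two honest users are independent. The $k$th clock period consists of slots $(k-1)T+1,\dots,kT$. The numbers of jobs that the two users issue in it are $X_k$ and $X'_k$. We write $X$ for a binomial$(T,\lambda)$ variable.

\subsection{Privacy and Delay Metrics}

\begin{definition}[following~\cite{GKV}]\label{def:privacy}
Let user 1 be honest. Let $\mathbf A^m,\mathbf D^m$ be the arrival and departure times of the jobs that user 2 issues by slot $nT$. The privacy of user 1 is
\[
\mathcal P^T=\inf\ \liminf_{n\to\infty}\frac1n H(\mathbf X^n\mid\mathbf A^m,\mathbf D^m).
\]
The infimum is over possibly random arrival sequences of user 2 that are independent of user 1 and have rate below $1-\lambda$. The privacy of user 2 is defined symmetrically. A scheduler is \emph{fully private} if both privacies equal $H(X)$.
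\end{definition}

As in~\cite{KKV}, the scheduler does not know which user is malicious, so it must protect both. TDMA and accumulate-and-serve do treat both as possible victims. If the attacker were known, giving him priority would remove all leakage without any idling.

\begin{definition}
With both users honest, the mean backlog and the mean wait are
\[
\cB=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E[Q_t+R_t],\qquad \cW=\frac{\cB}{2\lambda}.
\]
Their infima over fully private schedulers are $\cB^*(T)$ and $\cW^*(T)$.
\end{definition}

The formula for $\cW$ is Little's law, and it excludes the slot of service.

\subsection{FCFS, TDMA and Reservation Schedulers}

Extend the honest arrivals to all $t\in\mathbb Z$. Let $Z$ be the walk with $Z_0=0$ and $Z_t-Z_{t-1}=a_t-\frac12$, and put $q_t=Z_t-\min_{s\le t}Z_s$. Since $2Z$ is a simple random walk,
\begin{equation}\label{eq:geom}
\Pr(2q_t\ge n)=\gamma^n\quad(n=0,1,\dots),\qquad \gamma=\frac{1-\eps}{1+\eps},\qquad \E q_t=\frac{\lambda}{2\eps}.
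\end{equation}
Define $q'_t$ in the same way from $\mathbf b$.

Consider any integer queue $N_t=(N_{t-1}+\xi_t)_+$ with $\xi_t\in\{-1,0,1\}$ and $\sup_t\E N_t^2<\infty$. It satisfies $N_t(N_t+1)=(N_{t-1}+\xi_t)(N_{t-1}+\xi_t+1)$. Taking expectations and summing gives
\begin{equation}\label{eq:drift}
\lim_{n\to\infty}\frac1n\sum_{t=1}^n\big(\E[N_{t-1}\xi_t]+\Pr(\xi_t=1)\big)=0.
\end{equation}
The total FCFS backlog is such a queue, with $\xi_t=a_t+b_t-1$ and $N_t\le q_t+q'_t$. Hence $\cB_\fcfs=\lambda^2/\eps$. Every scheduler has $Q_t+R_t\ge N_t$, so none has a smaller mean backlog.

A \emph{reservation scheduler} computes a sequence of signals for each user, from that user's arrivals and separate coins. It chooses the holder of each slot, if any, from the signals so far and further independent coins. It serves the oldest job of the holder if he has one, and otherwise idles.

\begin{lemma}\label{lem:reserve}
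Suppose the signal sequence of each honest user is independent of his job pattern. Then the attacker's entire observation is independent of the victim's pattern, even if the attack is adaptive and of any rate. In particular, the reservation scheduler is fully private.
\end{lemma}
\begin{IEEEproof}
By induction on $t$, the attacker's arrivals, signals, reservations and departures up to slot $t$ are functions of the victim's signals and of other coins. Those coins are independent of the victim's arrivals and signals.
\end{IEEEproof}

\begin{lemma}\label{lem:round}
Let $G_0=0$ and $0\le G_t-G_{t-1}\le1$. Let $\theta$ be uniform on $[0,1)$ and independent of $(\mathbf a,\mathbf b,\mathbf G)$. Reserve slot $t$ for user 1 if $\lfloor G_t+\theta\rfloor>\lfloor G_{t-1}+\theta\rfloor$, and for user 2 otherwise. Then
\[
\E Q_t=\E\max_{0\le s\le t}\Big(\sum_{s<v\le t}a_v-G_t+G_s\Big).
\]
The same formula holds for $R_t$, with $b_v$ and $t-G_t$ in place of $a_v$ and $G_t$.
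\end{lemma}
\begin{IEEEproof}
Solving the queue recursion gives
$Q_t=\lfloor\max_s(\sum_{s<v\le t}a_v+G_s)+\theta\rfloor-\lfloor G_t+\theta\rfloor$.
Now use $\E\lfloor z+\theta\rfloor=z$. User 2 holds $\lceil t-G_t-\theta\rceil$ of the first $t$ slots, and $\E\lceil z-\theta\rceil=z$.
\end{IEEEproof}

\emph{TDMA with share $p$} is the case $G_t=pt$. It uses no signals, so it is fully private. For $p=1/2$, \eqref{eq:geom} gives $\cB_\tdma=\lambda/\eps$. Therefore
\begin{equation}\label{eq:trivial}
\frac{\lambda^2}{\eps}=\cB_\fcfs\le\cB^*(T)\le\cB_\tdma=\frac\lambda\eps .
\end{equation}

\section{Lower Bounds on the Delay of Fully Private Schedulers}\label{sec:converse}

\subsection{From Equivocation to Independence}

Full privacy allows a leakage of $o(n)$ over $n$ periods. We first remove this slack. The only attack needed is to behave as an honest user.

\begin{lemma}\label{lem:limit}
Fix $\cB<\infty$. Suppose that for every $\delta>0$ some scheduler has mean backlog at most $\cB$ and gives each user privacy within $\delta$ of full. Then there is a process $(a_t,b_t,x_t,y_t,Q_t,R_t)_{t\in\mathbb Z}$, stationary under shifts by $T$, such that:
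\begin{enumerate}
\item it obeys~\eqref{eq:dyn}, and $\mathbf a,\mathbf b$ are independent honest streams;
\item $\frac1T\sum_{t=1}^T\E[Q_t+R_t]\le\cB$;
\item $(\mathbf a,\mathbf x,\mathbf Q)$ is independent of $\mathbf X'$, and $(\mathbf b,\mathbf y,\mathbf R)$ is independent of $\mathbf X$.
\end{enumerate}
This also holds when the honest rates are $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, where Definition~\ref{def:privacy} is read with the victim's rate in place of $\lambda$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:limit}.
\end{IEEEproof}

\subsection{TDMA Is Optimal at the Finest Resolution}

\begin{theorem}\label{thm:tdma}
Let $T=1$, and let the honest rates be $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$. For every fully private scheduler there is a share $p$ for which TDMA has no larger mean backlog.
\end{theorem}
\begin{IEEEproof}
We may assume that the mean backlog is finite, and take the process of Lemma~\ref{lem:limit}. Here $\mathbf X=\mathbf a$ and $\mathbf X'=\mathbf b$. By property~3, $f=\E[x_0\mid\mathbf a,\mathbf b]$ depends only on $\mathbf a$, and $f'=\E[y_0\mid\mathbf a,\mathbf b]$ depends only on $\mathbf b$. Thus $f$ and $f'$ are independent. Since $f+f'\le1$, their essential suprema sum to at most one.

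Let $p$ be the essential supremum of $f$. By stationarity, $\E[x_t\mid\mathbf a]\le p$ and $\E[y_t\mid\mathbf b]\le1-p$ for all $t$. For each $j\ge0$ we have $Q_0\ge\sum_{-j<t\le0}(a_t-x_t)$. Conditioning on $\mathbf a$ and then maximizing over $j$ gives
\[
\E Q_0\ge\E\sup_{j\ge0}\sum_{-j<t\le0}(a_t-p).
\]
By Lemma~\ref{lem:round}, the right side is the mean backlog of user 1 under TDMA with share $p$. The same argument applies to user 2.
\end{IEEEproof}

\subsection{The Twin Bound}

From now on the rates are equal. In \emph{twin traffic}, $\mathbf a$ is an honest stream indexed by $\mathbb Z$, and $b_s=a_{\pi(s)}$. Here $\pi$ permutes the slots of each period uniformly at random, independently of $\mathbf a$ and across periods. Each stream is i.i.d.\ Bernoulli$(\lambda)$, the two patterns are identical, and given the pattern the streams are independent. The FCFS backlog under twin traffic is
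\begin{equation}\label{eq:twin}
N_t=\sup_{s\le t}\sum_{s<v\le t}(a_v+b_v-1),\qquad \cB_\twin=\frac1T\sum_{t=1}^T\E N_t .
\end{equation}
We still have $N_t\le q_t+q'_t$, so $N_t$ has bounded second moments.

\begin{theorem}\label{thm:twin}
For all $0<\lambda<1/2$ and $T\ge1$, we have $\cB^*(T)\ge\cB_\twin$.
\end{theorem}
\begin{IEEEproof}
Take the process of Lemma~\ref{lem:limit} for a fully private scheduler with finite mean backlog. Let $\mathbf K,\mathbf K'$ be the two vectors of counts in periods $-j+1,\dots,1$, and let $P$ be their common mass function. Define a new probability measure by the density $\ind\{\mathbf K=\mathbf K'\}/P(\mathbf K)$, and write $\E^*$ for its expectation. Under this measure the arrivals in these periods are twin traffic, and~\eqref{eq:dyn} still holds. Moreover,
\[
\E^*Q_t=\sum_{\mathbf k}\frac{\E\big[Q_t\ind\{\mathbf K=\mathbf k\}\ind\{\mathbf K'=\mathbf k\}\big]}{P(\mathbf k)}
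\overset{(a)}{=}\sum_{\mathbf k}\E\big[Q_t\ind\{\mathbf K=\mathbf k\}\big]=\E Q_t ,
\]
where $(a)$ holds because $(Q_t,\mathbf K)$ is independent of $\mathbf K'$. Likewise $\E^*R_t=\E R_t$. So for $1\le t\le T$,
\[
\E[Q_t+R_t]=\E^*[Q_t+R_t]\ge\E^*\max_{-jT\le s\le t}\sum_{s<v\le t}(a_v+b_v-1).
\]
The right side increases to $\E N_t$ as $j\to\infty$. Average over $t$ and use property~2.
\end{IEEEproof}

\begin{remark}
Causality was not used, so the bound holds for schedulers that know all future arrivals. By the form of Lemma~\ref{lem:limit}, it also bounds the lower limit of the mean backlog along any family of schedulers whose privacies tend to $H(X)$.
\end{remark}

\subsection{Evaluating the Twin Bound}

\begin{lemma}\label{lem:nearTDMA}
For all $0<\lambda<1/2$ and $T\ge1$, we have $\cB_\twin\ge\cB_\tdma-\sqrt T-\eps T/2$.
\end{lemma}
\begin{IEEEproof}
Restrict the supremum in~\eqref{eq:twin} to period boundaries. This gives $\E N_0\ge2\E M$, where $M=\sup_{j\ge0}\sum_{k=1}^j(X_k-T/2)$. The variable $M$ is stochastically smaller than $q_0$, so it has all moments. Since $\E N_t\ge\E N_0-\eps t$ for $0\le t<T$,
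\begin{equation}\label{eq:boundary}
\cB_\twin\ge2\E M-\eps T/2 .
\end{equation}

Take $X$ independent of $M$, so that $M$ has the law of $(M+X-T/2)_+$. Put $U=(T/2-M-X)_+$ and $\mu=\eps T/2$. Equating first and second moments gives
\begin{equation}\label{eq:kingman}
\E U=\mu,\qquad 2\mu\,\E M=T\sigma^2+\mu^2-\E U^2 .
\end{equation}
For any function $f$, the binomial law satisfies
\[
\E[(\lambda T-X)f(X)]=\lambda\,\E[(T-X)(f(X)-f(X+1))].
\]
Apply this given $M$, with $f(X)=U^2$. Then $0\le f(X)-f(X+1)\le2U$. On $\{U>0\}$ we have $\lambda T-X=U+M-\mu\ge U-\mu$. Therefore
\[
\E U^3-\mu\,\E U^2\le2\lambda T\mu\le T\mu .
\]
Let $\kappa=\E U^2/\mu$. By Cauchy--Schwarz, $(\E U^2)^2\le\mu\,\E U^3$. Hence $\kappa^2\le\mu\kappa+T$, and so $\kappa\le\mu+\sqrt T$. Now~\eqref{eq:kingman} gives $2\E M\ge2\sigma^2/\eps-\sqrt T$. Since $2\sigma^2\ge\lambda$, the claim follows from~\eqref{eq:boundary}.
\end{IEEEproof}

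\begin{lemma}\label{lem:nearFCFS}
If $T=1$, then $\cB_\twin=\cB_\tdma$. If $1/4\le\lambda<1/2$, then for all $T\ge1$,
\[
\cB_\twin\ge\cB_\fcfs+\frac c\eps\min\Big\{1,\frac1\tau\Big\}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:nearFCFS}.
\end{IEEEproof}

\section{Two Fully Private Schedulers}\label{sec:sched}

The signals of both schedulers depend on the order of a user's arrivals within a period, but are independent of their number. Within a period we index slots by $u=1,\dots,T$ and write $S_u=a_1+\dots+a_u$. We describe the signals of user 1. Those of user 2 are formed in the same way, with independent coins.

\subsection{A Token Scheduler for Long Clock Periods}

In slot $u$, use a fresh coin to draw $V_u$. It is uniform on $[0,S_u/u]$ if $a_u=1$, and uniform on $[S_u/u,1]$ if $a_u=0$.

\begin{lemma}[cf.~\cite{VGS}]\label{lem:rank}
For an honest user, the variables $V_t$ are i.i.d.\ uniform on $[0,1]$, and the sequence $\mathbf V$ is independent of $\mathbf X$.
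\end{lemma}
\begin{IEEEproof}
Periods are independent, so consider one period. Condition on $S_u$ and on $(a_v,V_v)_{v>u}$. The first $u$ arrivals are still uniformly arranged, so $a_u=1$ with probability $S_u/u$. Hence $V_u$ is conditionally uniform on $[0,1]$. In particular it is independent of $(S_T,V_{u+1},\dots,V_T)$. Apply this for $u=T,\dots,1$.
\end{IEEEproof}

Assume $\tau\ge3$, and set
\[
\eta_u=\min\Big\{\frac\eps4,\ 2\sqrt{\frac{\log\tau}{u}}\Big\}.
\]
The \emph{token scheduler} creates a token for the user in slot $u$ if $V_u\le\lambda+\eta_u$. Let $r_t$ be the indicator of this event. The tokens of both users enter one virtual FCFS queue, with ties broken at random. In each slot the head token, if any, is removed, and the slot is reserved for its owner.

Whenever $S_u/u\le\lambda+\eta_u$, a real job is certain to create a token. The next lemma bounds the effect of the exceptions.

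\begin{lemma}\label{lem:overflow}
For $0<\eta\le1/4$, let $r^\eta_t=\ind\{V_t\le\lambda+\eta\}$ and
$O^\eta_t=\max_{0\le s\le t}\sum_{s<v\le t}(a_v-r^\eta_v)$.
If $t$ is the $u$th slot of its period, then $\E O^\eta_t\le(2/\eta)e^{-\eta^2u/4}$.
\end{lemma}
\begin{IEEEproof}
Let $\ell=\lceil u/2\rceil$. A sum with $t-s\le\ell$ is at most the number of slots, among the last $\ell$, that have $a_v=1$ and $r_v^\eta=0$. These $\ell$ slots have positions $v\ge u/2$ in the current period. By Hoeffding's inequality, the event at position $v$ has probability
\[
\E(S_v/v-\lambda-\eta)_+\le\int_\eta^\infty e^{-2vz^2}\,dz\le\frac{e^{-2v\eta^2}}{4v\eta}.
\]
The expected number of such slots is therefore at most $e^{-\eta^2u}/(2\eta)$.

For sums with $t-s\ge\ell$, write
\[
a_v-r_v^\eta=(a_v-\lambda-\eta/2)+(\lambda+\eta/2-r_v^\eta).
\]
By Lemma~\ref{lem:rank}, each bracket on its own is an i.i.d.\ sequence with mean $-\eta/2$ and range of length one. Let $\Sigma_j$ be the sum of the last $j$ terms of either sequence. By Hoeffding's lemma, $e^{2\eta\Sigma_j}$ is a supermartingale with mean at most $e^{-\eta^2j/2}$. Thus
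\[
\Pr\Big(\max_{j\ge\ell}\Sigma_j\ge z\Big)\le e^{-2\eta z-\eta^2u/4}.
\]
Integrating over $z>0$ shows that each bracket contributes at most $e^{-\eta^2u/4}/(2\eta)$. Add the three bounds.
\end{IEEEproof}

\begin{theorem}\label{thm:token}
For $0<\lambda<1/2$ and $\tau\ge3$, the token scheduler is fully private and
\[
\cB\le\cB_\fcfs+\frac C\eps\sqrt{\frac{\log\tau}{\tau}} .
\]
\end{theorem}
\begin{IEEEproof}
Privacy follows from Lemmas~\ref{lem:reserve} and~\ref{lem:rank}.

Let $\hat Q_t$ be the number of tokens of user 1 in the virtual queue. He holds at least $\sum_{s<v\le t}r_v-\hat Q_t$ slots in $(s,t]$. Hence
\begin{equation}\label{eq:split}
Q_t\le\hat Q_t+O_t,\qquad O_t=\max_{0\le s\le t}\sum_{s<v\le t}(a_v-r_v).
\end{equation}

We first bound the length $\hat N_t$ of the virtual queue. By Lemma~\ref{lem:rank}, its input consists of independent Bernoulli$(\lambda+\eta_u)$ variables. It is dominated by an FCFS queue with two rates $\lambda+\eps/4$. So its second moments are bounded, and $\E\hat N_t\le1/(2\eps)$. By~\eqref{eq:drift}, the sequences $(\eps-2\eta_u)\E\hat N_{t-1}$ and $(\lambda+\eta_u)^2$ have the same long-run average, where $u$ is the position of $t$. Also $(\lambda+\eta_u)^2\le\lambda^2+\eta_u$. Put
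\[
\bar\eta=\frac1T\sum_{u=1}^T\eta_u\le4\eps\sqrt{\log\tau/\tau}.
\]
The mean virtual backlog $\hat\cB$ then satisfies
\begin{equation}\label{eq:virtual}
\eps\hat\cB\le\lambda^2+\bar\eta+\bar\eta/\eps\le\lambda^2+8\sqrt{\log\tau/\tau}.
\end{equation}

Next we bound $O_t$. The margin $\eta_u$ is nonincreasing in $u$. Splitting each sum at the start of the current period gives $O_t\le O_t^{\eta_u}+O_{t-u}^{\eta_T}$. By Lemma~\ref{lem:overflow}, $\E O_t\le\phi(u)+\phi(T)$, where
\[
\phi(u)=\frac2{\eta_u}e^{-\eta_u^2u/4}\le\frac8\eps e^{-\eps^2u/64}+\frac1{\eps\sqrt\tau}.
\]
The two terms on the right cover the two cases in the definition of $\eta_u$. Both $\phi(T)$ and the average of $\phi(u)$ over a period are at most $512/(\eps\tau)+1/(\eps\sqrt\tau)$. Combine this with~\eqref{eq:virtual}, and with~\eqref{eq:split} for each user.
\end{IEEEproof}

\subsection{A Lending Scheduler for Short Clock Periods}

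When $\tau$ is bounded, there is too little spare capacity for the margins $\eta_u$ to cover the real jobs. We keep the TDMA shares instead, and allow loans that are repaid within a period.

Let $L=\lfloor T/3\rfloor$ and $h=\sqrt L$, and fix $0<\rho<1/2$. Let $F_n$ be the hypergeometric distribution function of $S_{2L}-S_L$ given $S_{2L}=n$. After slot $2L$, draw $V$ uniformly from
\[
\big[F_{S_{2L}}(S_{2L}-S_L-1),\ F_{S_{2L}}(S_{2L}-S_L)\big].
\]
The user's signal for the period is the request $J=\ind\{V>1-\rho\}$. For an honest user, $V$ is uniform given $S_{2L}$ and the later arrivals. So $J$ is Bernoulli$(\rho)$ and independent of $S_T$. Let $J'$ be the request of user 2.

The \emph{lending scheduler} applies Lemma~\ref{lem:round} with $G_t=t/2+Y_t$. In the $u$th slot of a period,
\[
Y_t=(J-J')\,g(u),\qquad g(u)=\Big(\min\Big\{h,\frac{u-2L}2,\frac{3L-u}2\Big\}\Big)_+ .
\]
This rule is causal, because $g(u)=0$ for $u\le2L$. The increments of $G$ lie in $[0,1]$.

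A request indicates that the second third of the period was much busier than the first. The borrower then probably has jobs to fill the extra slots, while the lender might have wasted them. To make this precise, let $z_u=S_u-u/2$ for $0\le u\le T$, and put
\[
\Omega=\frac{\max_uz_u-\min_uz_u}{h},\qquad \Pi=\{u:g(u)=h\}.
\]
Fix $K\ge1$. We call a period
\begin{itemize}
\item \emph{bad} if $J=1$ and $\min_{2L\le u\le3L}z_u<z_L+h$;
\item \emph{good} if $J=0$, $J'=1$ and $\min_{u\in\Pi}z_u\le\min_{u\notin\Pi}z_u-K\sqrt T-2h$.
\end{itemize}

\begin{lemma}\label{lem:goodbad}
For every $K\ge1$ there are $\rho\in(0,1/2)$, $c_K>0$ and $T_K$ such that, whenever $T\ge T_K$ and $\eps\sqrt T\le K$,
\[
\tfrac12\Pr(\mathrm{good})-8\,\E\big[(1+\Omega)^2\ind_{\mathrm{bad}}\big]\ge c_K .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:goodbad}.
\end{IEEEproof}

\begin{theorem}\label{thm:lend}
Let $K\ge1$, and take the constants of Lemma~\ref{lem:goodbad}. If $T\ge T_K$ and $\tau\le K^2$, the lending scheduler is fully private and
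\[
\cB\le\cB_\tdma-2c_K\sqrt{\lfloor T/3\rfloor}.
\]
\end{theorem}
\begin{IEEEproof}
Privacy follows from Lemma~\ref{lem:reserve}. Extend the arrivals and requests to all past periods. Fix $t$, and put
\[
m=\min_{s\le t}Z_s,\qquad \tilde m=\min_{s\le t}(Z_s-Y_s).
\]
We have $\E Y_t=0$ and $|\tilde m-m|\le h$. Lemma~\ref{lem:round} and~\eqref{eq:geom} give
\begin{equation}\label{eq:gain}
\E Q_t\le\E[Z_t-\tilde m]\le\frac\lambda{2\eps}-h\big(\Pr(\tilde m=m+h)-\Pr(\tilde m<m)\big).
\end{equation}
We estimate the two probabilities in three steps.

\emph{Step 1: the walk outside a period.} For a period $(t_0,t_0+T]$ that is complete at time $t$, let
\[
\alpha=Z_{t_0}-\min_{s\le t_0}Z_s,\qquad \beta=Z_{t_0+T}-\min_{t_0+T\le s\le t}Z_s .
\]
The variables $\alpha$, $\beta$ and the data of the period are independent. For $x\ge0$, let $\Lambda(x)$ be the sum of $\Pr(\alpha\le x)\Pr(\beta\le x)$ over all complete periods. Put $n=\lfloor2x\rfloor+1$. By~\eqref{eq:geom}, $\Pr(\alpha\le x)=1-\gamma^n$, and so
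\[
1-e^{-2\eps n}\le\Pr(\alpha\le x)\le\min\{1,2\eps n\}.
\]
Let $\Theta$ be the time at which $-2Z$ first reaches $n$ after time zero. This walk has drift $\eps$, so $\E\Theta=n/\eps$. We have $\Pr(\beta\le x)=\Pr(\Theta>t-t_0-T)$. Summing over complete periods picks every $T$th term of the nonincreasing sequence $\Pr(\Theta>j)$, starting from some $j<T$. That sum is therefore within one of $n/(\eps T)$. It follows that
\begin{equation}\label{eq:Lambda}
(1-e^{-2\eps n})\Big(\frac n{\eps T}-1\Big)\le\Lambda(x)\le1+\frac{2n^2}T .
\end{equation}

\emph{Step 2: the loss.} If $\tilde m<m$, then some $s\le t$ has $Y_s>0$ and $Z_s<m+h$. Slot $L$ of its period precedes $s$, so that period is bad. If the period is complete, it also has $\alpha,\beta\le h(1+\Omega)$. At most one period is incomplete. Hence
\[
\Pr(\tilde m<m)\le\E\big[\big(1+\Lambda(h(1+\Omega))\big)\ind_{\mathrm{bad}}\big]
\overset{(b)}{\le}8\,\E\big[(1+\Omega)^2\ind_{\mathrm{bad}}\big],
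\]
where $(b)$ uses~\eqref{eq:Lambda} with $n\le3h(1+\Omega)$ and $T\ge3h^2$.

\emph{Step 3: the gain.} Suppose a complete period is good and has $\alpha,\beta\le K\sqrt T$. Then $m$ is attained in the set $\Pi$ of that period, where $Y_s=-h$. At all other times $s\le t$ we have $Z_s\ge m+2h$. Thus $\tilde m=m+h$. These events are disjoint for different periods, so
\[
\Pr(\tilde m=m+h)\ge\Pr(\mathrm{good})\,\Lambda(K\sqrt T).
\]
Let $y=\eps\sqrt T\le K$. By~\eqref{eq:Lambda} with $n\ge2K\sqrt T$, and then by concavity,
\[
\Lambda(K\sqrt T)\ge(1-e^{-4Ky})\frac Ky\ge1-e^{-4K^2}\ge\frac12 .
\]

Substituting into~\eqref{eq:gain} and applying Lemma~\ref{lem:goodbad} gives $\E Q_t\le\lambda/(2\eps)-c_Kh$ for every $t$. By symmetry the same bound holds for $\E R_t$.
\end{IEEEproof}

\section{The Cost of Full Privacy}\label{sec:main}

\begin{theorem}\label{thm:main}
Let both honest rates equal $\lambda\in(0,1/2)$, and put $\eps=1-2\lambda$ and $\tau=T\eps^2$. Then
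\[
\cW^*(1)=\cW_\tdma=\frac1{2\eps}.
\]
There are absolute constants $c,C,T_0>0$ such that, for $1/4\le\lambda<1/2$,
\begin{align}
c\min\{\sqrt T,1/\eps\}&\le\cW_\tdma-\cW^*(T)\le3\min\{\sqrt T,1/\eps\},\label{eq:main1}\\
c\min\{1,1/\tau\}&\le\frac{\cW^*(T)}{\cW_\fcfs}-1\le C\sqrt{\frac{\log(2+\tau)}\tau}.\label{eq:main2}
\end{align}
The left inequality in~\eqref{eq:main1} holds for $T\ge T_0$. The other three hold for all $T\ge1$.
\end{theorem}
\begin{IEEEproof}
The case $T=1$ follows from Theorem~\ref{thm:twin}, Lemma~\ref{lem:nearFCFS} and~\eqref{eq:trivial}. Now let $\lambda\ge1/4$. Then $1\le1/(2\lambda)\le2$ and $3/16\le\sigma^2\le1/4$.

If $\tau\le1$, Theorem~\ref{thm:twin} and Lemma~\ref{lem:nearTDMA} give $\cB_\tdma-\cB^*(T)\le\frac32\sqrt T$. For every $\tau$, \eqref{eq:trivial} bounds this difference by $\sigma^2/\eps$. This proves the right side of~\eqref{eq:main1}.

For the left side, use Theorem~\ref{thm:token} to choose an absolute $K\ge2$ such that $\cB^*(T)\le\cB_\fcfs+1/(16\eps)$ whenever $\tau\ge K^2$. In that range, $\cB_\tdma-\cB^*(T)\ge1/(8\eps)$. For $\tau\le K^2$, apply Theorem~\ref{thm:lend} and take $T_0=\max\{3,T_K\}$.

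The left side of~\eqref{eq:main2} follows from Theorem~\ref{thm:twin} and Lemma~\ref{lem:nearFCFS}. The right side follows from Theorem~\ref{thm:token} if $\tau\ge3$, and from~\eqref{eq:trivial} otherwise.
\end{IEEEproof}

\begin{corollary}
Let $\lambda\uparrow1/2$, with $T$ depending on $\lambda$ in any way. Then $\cW^*(T)/\cW_\fcfs\to2$ if and only if $T\eps^2\to0$, and $\cW^*(T)/\cW_\fcfs\to1$ if and only if $T\eps^2\to\infty$.
\end{corollary}
\begin{IEEEproof}
We have $\cW_\tdma/\cW_\fcfs=1/\lambda\to2$. By~\eqref{eq:main1}, $1-\cW^*(T)/\cW_\tdma$ is at most $6\min\{\sqrt\tau,1\}$, and it is at least $2c\min\{\sqrt\tau,1\}$ once $T\ge T_0$. Along any subsequence on which $\tau$ stays away from zero, $T\to\infty$. This proves the first claim. The second follows from~\eqref{eq:main2}.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}

When two Bernoulli users must be protected at the resolution of one slot, TDMA cannot be improved. For equal rates, load at least one half and large $T$, hiding only the counts saves on the order of $\min\{\sqrt T,1/\eps\}$ slots per job. Once $T$ is far above $1/\eps^2$, the privacy that accumulate-and-serve approaches with unbounded delay is available exactly, at nearly the delay of FCFS.

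The two sides of~\eqref{eq:main2} do not match, so the rate of convergence to FCFS remains open. Also, our schedulers are tuned to known rates, as TDMA is. Their privacy holds under every attack, but their delay guarantees are for honest traffic only.

\appendices

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

Fix $\delta\in(0,1)$, and run the corresponding scheduler with both users honest. The two rates sum to less than one, so each stream is an admissible attack on the other. The arrival and departure times of the jobs that user 1 issues by slot $nT$ determine $(\mathbf a^{nT},\mathbf x^{nT})$, and likewise for user 2. We can therefore choose $n\ge1/\delta$ such that
\[
I(\mathbf X'^{\,n};\mathbf a^{nT},\mathbf x^{nT})\le2\delta n,\qquad
I(\mathbf X^n;\mathbf b^{nT},\mathbf y^{nT})\le2\delta n,\qquad
\sum_{t=1}^{nT}\E[Q_t+R_t]\le nT(\cB+\delta).
\]

Set the trajectory to zero outside slots $1,\dots,nT$. Move the time origin to $\kappa T$, where $\kappa$ is independent and uniform on $\{0,\dots,n-1\}$. Every backlog coordinate now has mean at most $T(\cB+1)$. So these laws are tight in the product topology, and we take a weak limit along a sequence $\delta\to0$.

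A fixed finite window leaves the original range with probability $O(1/n)$. Hence the limit is stationary under shifts by $T$ and has property~1. Fatou's lemma gives property~2.

For property~3, fix a window of $j$ whole periods. The blocks $(X'_{k+1},\dots,X'_{k+j})$ with $k$ in one residue class modulo $j$ are independent. Mutual information is superadditive over independent inputs, so
\[
\sum_{k=0}^{n-j}I(X'_{k+1},\dots,X'_{k+j};\mathbf a^{nT},\mathbf x^{nT})\le2j\delta n .
\]
Condition on the shifted window lying in the original range. Let $\mathbf K'$ be the counts of user 2 in the window, and let $\mathbf O$ be the restriction of $(\mathbf a,\mathbf x,\mathbf Q)$ to it. Given $\kappa$, the variable $\mathbf O$ is a function of $(\mathbf a^{nT},\mathbf x^{nT})$. Also $\mathbf K'$ is independent of $\kappa$. Thus
\[
I(\mathbf K';\mathbf O)\le I(\mathbf K';\mathbf O\mid\kappa)\le\frac{2j\delta n}{n-j+1}\longrightarrow0 .
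\]
By Pinsker's inequality, $\mathbf K'$ and $\mathbf O$ are independent in the limit. This holds for every window, and symmetrically for the other user. Equality of the rates was not used. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:nearFCFS}}\label{app:nearFCFS}

Under twin traffic, $\Pr(a_t=b_t=1)=\lambda^2+\sigma^2/T$, and the joint law is symmetric in the two users. So~\eqref{eq:drift} gives
\begin{equation}\label{eq:twinid}
\eps\cB_\twin=\lambda^2+\frac{\sigma^2}T+\frac2T\sum_{t=1}^T\Cov(N_{t-1},a_t).
\end{equation}
For $T=1$ the covariance is zero, and the right side equals $\lambda$. This proves the first claim.

Now let $\lambda\ge1/4$, and condition on $\pi$. The variable $N_{t-1}$ depends on $a_t$ only if $s=\pi^{-1}(t)<t$, and then only through $b_s$. In that case $\E[N_{t-1}(a_t-\lambda)\mid\pi]$ is $\sigma^2$ times the expected increase of $N_{t-1}$ when $b_s$ is changed from $0$ to $1$. This increase is nonnegative. It equals one if the actual trajectory has $N_v\ge1$ for all $s\le v<t$, because then neither version is truncated at zero. Since $s$ is uniform on $\{1,\dots,T\}$,
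\begin{equation}\label{eq:cov}
\Cov(N_{t-1},a_t)\ge\frac{\sigma^2}T\sum_{s=1}^{t-1}\inf_\pi\Pr(N_v\ge1\text{ for all }s\le v<t\mid\pi).
\end{equation}

Let $j=\lceil\eps^{-2}\rceil$. We have $N_{s-1}\ge\sum_{s-j\le v<s}(a_v+b_v-1)$. Given $\pi$, this sum equals $\sum_iw_ia_i-j$, with weights $w_i\in\{0,1,2\}$ that add up to $2j$. Its mean is at least $-2/\eps$, and its variance is at least $2j\sigma^2\ge3/(8\eps^2)$. By the Berry--Esseen theorem, there are absolute constants $c_1,\eps_0\in(0,1)$ such that
\[
\Pr(N_{s-1}\ge1/\eps\mid\pi)\ge c_1\qquad\text{whenever }\eps\le\eps_0 .
\]

Assume $\eps\le\eps_0$, and let $\ell=\lfloor c_1/(16\eps^2)\rfloor$. Given $\pi$, each stream on its own is i.i.d. Consider its centered partial sums over the $\ell$ slots starting at $s$. By Kolmogorov's inequality, they exceed $1/(4\eps)$ in absolute value with probability at most $c_1/4$. The total drift over these slots is $\eps\ell\le1/(16\eps)$. Hence the probability in~\eqref{eq:cov} is at least $c_1/2$ when $t-s\le\ell$.

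The average of $\min\{t-1,\ell\}$ over $1\le t\le T$ is at least $\frac12\min\{T-1,\ell\}$. So~\eqref{eq:twinid} gives
\[
\eps\cB_\twin-\lambda^2\ge\frac{\sigma^2}T\Big(1+\frac{c_1}2\min\{T-1,\ell\}\Big)
\ge\frac{c_1\sigma^2}{2T}\min\{T,\ell+1\}\ge c\min\Big\{1,\frac1\tau\Big\}.
\]
If $\eps>\eps_0$, the covariances are still nonnegative, and the term $\sigma^2/T\ge3\eps_0^2/(16\tau)$ suffices. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:goodbad}}\label{app:goodbad}

Fix $\rho$, and consider any sequence with $T\to\infty$ and $\eps\sqrt T\le K$. Then $\lambda\to1/2$. Passing to a subsequence, we may assume that $\eps h\to\nu\in[0,K]$.

\emph{Step 1: the limit.} By Donsker's theorem, $z_{\lfloor vL\rfloor}/h$ converges in law on $[0,3]$ to
\[
w(v)=\tfrac12\big(B(v)-\nu v\big),
\]
where $B$ is a standard Brownian motion. There are at most two slots after $3L$, and they do not affect the limit.

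Given $S_{2L}$, the count $S_{2L}-S_L$ has mean $S_{2L}/2$. Since $S_{2L}/(2L)\to1/2$ in probability, its conditional variance is asymptotic to $L/8$. By the central limit theorem for the hypergeometric law, $J$ converges jointly with the path to $\ind\{\zeta>\zeta_\rho\}$. Here
\[
\zeta=\frac{B(2)-2B(1)}{\sqrt2}
\]
is standard normal, and $\zeta_\rho>0$ is its upper $\rho$-quantile. By Doob's inequality $\E\Omega^4$ is bounded along the sequence, so $(1+\Omega)^2$ is uniformly integrable.

\emph{Step 2: good periods.} The endpoints of $\Pi/L$ tend to $2$ and $3$, and $K\sqrt T/h\to\sqrt3K<2K$. The request $J'$ is independent of user 1. Hence
\[
\liminf\Pr(\mathrm{good})\ge\rho\,\Pr\Big(\zeta<0,\ \min_{[2,3]}w<\min\Big\{\min_{[0,2]}w,\ w(3)\Big\}-2K-2\Big).
\]
The event on the right is a nonempty open set of paths, so it has positive probability. This probability is lower semicontinuous in $\nu$. It is therefore at least some $d_K>0$ for all $\nu\in[0,K]$, and $d_K$ does not depend on $\rho$.

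\emph{Step 3: bad periods.} Let $\Omega_w=\max w-\min w$, and let $\mathcal E$ be the event that $\zeta\ge\zeta_\rho$ and $\min_{[2,3]}w\le w(1)+1$. This event is closed, so
\[
\limsup\E\big[(1+\Omega)^2\ind_{\mathrm{bad}}\big]\le\E\big[(1+\Omega_w)^2\ind_{\mathcal E}\big].
\]
Write $B=\zeta\psi+B^\circ$, where
\[
\psi(v)=\Cov(B(v),\zeta)=\frac{\min\{v,2\}-2\min\{v,1\}}{\sqrt2}.
\]
The process $B^\circ$ is independent of $\zeta$. The function $\psi$ takes values in $[-1/\sqrt2,0]$, equals $-1/\sqrt2$ at $1$, and vanishes on $[2,3]$. Put $\Gamma=2+2K+2\|B^\circ\|_\infty$. For $v\in[2,3]$,
\[
2\big(w(v)-w(1)\big)\ge\zeta/\sqrt2-2\|B^\circ\|_\infty-2K .
\]
On $\mathcal E$ we therefore have $\zeta_\rho\le\zeta\le\sqrt2\,\Gamma$. On this event also
$2\Omega_w\le\zeta/\sqrt2+2\|B^\circ\|_\infty+3K$, which gives $1+\Omega_w\le2\Gamma$. Since $\Gamma$ and $\zeta$ are independent,
\[
\E\big[(1+\Omega_w)^2\ind_{\mathcal E}\big]\le4\rho\,\E\big[\Gamma^2\ind\{\sqrt2\,\Gamma\ge\zeta_\rho\}\big].
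\]

The last expectation does not depend on $\nu$, and it tends to zero with $\rho$. Choose $\rho$, depending only on $K$, so that it is at most $d_K/128$. Along every sequence as above, the expression in the lemma then has lower limit at least
\[
\frac{\rho d_K}2-\frac{32\rho d_K}{128}=\frac{\rho d_K}4 .
\]
The lemma follows with $c_K=\rho d_K/8$. \hfill$\blacksquare$

\end{document}
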